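\documentclass[12pt,reqno]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[A Short Hardness Proof for Scheduling with Conflicts]{Scheduling with conflicts and two positive processing times: a short NP-hardness proof for the total completion time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note concerns the minimization of the total completion time on identical machines when a conflict graph forbids certain pairs of jobs to overlap in time. Tellache, Aoudia, and Boudhar showed that this problem is strongly NP-hard on two machines with two distinct positive processing times. We give a short proof of their theorem. The jobs of our reduction form two cliques of the conflict graph. This gives a lower bound on each completion time, and all the bounds are attained exactly when the schedule traces a Hamiltonian path. No exchange argument or case analysis is needed. The same proof covers any number $m\geq 2$ of machines and conflict graphs that are complements of bipartite graphs, a case that those authors left open.
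\end{abstract}

\maketitle

\section{Introduction}

An instance of the problem studied here consists of a set $V$ of jobs, an integer processing time $p_j\geq 0$ for each $j\in V$, identical machines $M_1,\ldots,M_m$, and a simple undirected \emph{conflict graph} $G=(V,E)$. A schedule gives each job $j$ a machine and a time interval $[C_j-p_j,C_j)\subseteq[0,\infty)$. It is feasible if two jobs have disjoint intervals whenever they share a machine or are adjacent in $G$. We seek a feasible schedule of minimum total completion time $\sum C_j$. Following~\cite{TAB}, we write $Pm\,|\,\mathrm{ConfG}=(V,E)\,|\,\sum C_j$ for this problem in the notation of Graham et al.~\cite{GLLR79}. The pairs of jobs that may overlap are the edges of the complement $\overline G$, known as the \emph{agreement graph}.

Conflicts model competition for a resource other than the machines~\cite{BBO15}, and much of the literature on them concerns the makespan. Baker and Coffman~\cite{BC96} studied unit-time jobs. On two machines, Even et al.~\cite{EHKR09} gave a polynomial algorithm for $p_j\in\{1,2\}$ and proved APX-hardness for $p_j\in\{1,2,3,4\}$. Bendraouche and Boudhar~\cite{BB12} obtained strong NP-hardness for $p_j\in\{1,2,3\}$ and bipartite agreement graphs, and Bendraouche et al.~\cite{BBO15} showed that two suitable values suffice.

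Conflict graphs have been considered on dedicated machines as well. Tellache and Boudhar~\cite{TB18} reduced the Hamiltonian path problem to makespan minimization in a two-machine flow shop with unit operations and conflicts. Hong and Lin~\cite{HL18} studied two parallel machines, each with its own set of jobs, which amounts to having a bipartite agreement graph. They gave NP-hardness proofs when the job sequence of one machine is prescribed, and polynomial algorithms when both sequences are.

Without conflicts, the total completion time is minimized by the Shortest Processing Time (SPT) rule~\cite{CMM67}. Tellache, Aoudia, and Boudhar~\cite[Theorem~1]{TAB} showed that conflicts make the problem strongly NP-hard on two machines with two distinct positive processing times. They turn the vertices of an arbitrary graph into long jobs and add one short job that agrees with all of them. The short job shifts one machine against the other, so that the overlaps in the intended schedule trace a Hamiltonian path. The delicate step is to show that every other schedule exceeds the threshold, which has one formula for each parity of the number of jobs. For this they distinguish three ways of departing from the intended schedule and rule them out by appeal to the SPT rule and to idle times. Their conclusion proposes the two-machine problem on complements of bipartite graphs for further study.

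We keep from~\cite{TAB} the single short job and the reading of overlaps as a path, and we remove the need for the delicate step. If the agreement graph is bipartite, then each of its sides consists of mutually conflicting jobs. The division of the jobs into two sequences is therefore fixed by the input, whatever the machines do. Each completion time has an immediate lower bound, and we take the sum of these bounds as the threshold, so that meeting the threshold determines the schedule. The bound for a set of mutually conflicting jobs is elementary, and it is used for computational purposes in~\cite[Section~4.2]{TAB}. Our observation is that, applied to two such sets covering all the jobs, it is the entire converse of the reduction. The only result quoted in the proof is the classical NP-completeness of the Hamiltonian cycle problem in bipartite graphs.

Section~\ref{sec:complexity} proves the theorem for all fixed positive $a\neq b$, all $m\geq 2$, and complements of bipartite graphs. It then treats preemption, and shows that for $m=2$ the same inequalities also work with arbitrary agreement graphs. Section~\ref{sec:conclusion} concludes.

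\section{Computational complexity}\label{sec:complexity}

We first set aside an easy case, which explains why the two processing times must be positive. A job of length zero can be completed at time $0$ and ignored. If all other jobs have the same length, then after scaling they are unit-time jobs, and the two-machine problem is solved by a maximum matching in $\overline G$~\cite[Corollary~3]{TAB}. Thus, unless $\mathrm{P}=\mathrm{NP}$, the hypothesis $a\neq b$ of~\cite[Theorem~1]{TAB} has to be read with $a,b>0$. This observation is not used below.

The case $m=2$ of the next statement contains that theorem for every such pair.

\begin{theorem}\label{thm:main}
For all fixed integers $0<a<b$ and $m\geq 2$, problem
\[
Pm\,|\,\mathrm{ConfG}=(V,E),\ p_j\in\{a,b\}\,|\,\textstyle\sum C_j
\]
is strongly NP-hard, even if $G$ is the complement of a bipartite graph and only one job has processing time $a$.
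\end{theorem}

\begin{proof}
We reduce from the following problem. Given a bipartite graph $G'$ with sides $X$ and $Y$ of the same size $q$, and a vertex $s\in X$, does $G'$ have a Hamiltonian path starting at $s$?

This problem is NP-complete by the usual way of opening a cycle. Deciding whether a bipartite graph has a Hamiltonian cycle is NP-complete~\cite{Kri75}, \cite[Problem~GT37]{GJ79}, and the answer is no unless the sides have the same size, at least two. Choose a vertex $s$, add a vertex $s'$ with the same neighbors as $s$, and add a vertex $t$ adjacent only to $s'$. The sides still have equal size. A Hamiltonian path from $s$ must end with $s',t$, so one exists exactly when the original graph has a Hamiltonian cycle.

From $G'$ and $s$, define a scheduling instance by two rules:
\begin{itemize}
\item the jobs are the vertices of $G'$, and the agreement graph is $\overline G=G'$;
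\item $p_s=a$, and $p_j=b$ for every $j\neq s$.
\end{itemize}
We claim that $G'$ has a Hamiltonian path starting at $s$ if and only if some feasible schedule satisfies $\sum C_j\leq K$, where
\[
K=\sum_{i=1}^{q}\bigl(a+(i-1)b\bigr)+\sum_{i=1}^{q}ib=qa+q^2b .
\]

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1cm,y=0.9cm]
\draw[thick,fill=gray!20] (0,1) rectangle (1.4,2);
\draw[thick] (1.4,1) rectangle (4.4,2);
\draw[thick] (4.4,1) rectangle (7.4,2);
\draw[thick] (0,0) rectangle (3,1);
\draw[thick] (3,0) rectangle (6,1);
\draw[thick] (6,0) rectangle (9,1);
\node (x1) at (0.7,1.5) {$x_1$};
\node (x2) at (2.9,1.5) {$x_2$};
\node (x3) at (5.9,1.5) {$x_3$};
\node (y1) at (1.5,0.5) {$y_1$};
\node (y2) at (4.5,0.5) {$y_2$};
\node (y3) at (7.5,0.5) {$y_3$};
\draw[thick,dashed] (x1)--(y1) (y1)--(x2) (x2)--(y2) (y2)--(x3) (x3)--(y3);
\node[left] at (0,1.5) {$M_1$};
\node[left] at (0,0.5) {$M_2$};
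\node[above] at (1.4,2) {$a$};
\node[above] at (4.4,2) {$a+b$};
\node[above] at (7.4,2) {$a+2b$};
\node[below] at (0,0) {$0$};
\node[below] at (3,0) {$b$};
\node[below] at (6,0) {$2b$};
\node[below] at (9,0) {$3b$};
\end{tikzpicture}
\caption{The schedule~\eqref{eq:times} for $q=3$. Dashed lines join overlapping jobs.}\label{fig:schedule}
\end{figure}

Suppose that $x_1,y_1,\ldots,x_q,y_q$ is a Hamiltonian path starting at $s$. Process $x_1,\ldots,x_q$ on $M_1$ and $y_1,\ldots,y_q$ on $M_2$, from time $0$ and without gaps (see Figure~\ref{fig:schedule}). Then
\begin{equation}\label{eq:times}
x_1=s,\qquad C_{x_i}=a+(i-1)b,\qquad C_{y_i}=ib\qquad(1\leq i\leq q),
\end{equation}
so $\sum C_j=K$. Since $0<a<b$, the time $C_{x_i}$ lies strictly inside the interval $[(i-1)b,ib)$ of $y_i$, for each $i$. Hence \emph{under~\eqref{eq:times}, two jobs overlap exactly when they are consecutive in the list $x_1,y_1,\ldots,x_q,y_q$.} These pairs are edges of $G'$, so the schedule is feasible.

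Conversely, take a feasible schedule with $\sum C_j\leq K$. Number the jobs of $X$ as $x_1,\ldots,x_q$ and those of $Y$ as $y_1,\ldots,y_q$, in order of completion. Any two jobs of the same side are in conflict, and so
\begin{equation}\label{eq:bounds}
C_{x_i}\geq p_{x_1}+\cdots+p_{x_i}\geq a+(i-1)b,
\qquad
C_{y_i}\geq p_{y_1}+\cdots+p_{y_i}=ib .
\end{equation}
These lower bounds add up to $K$, so equality holds throughout. In particular $p_{x_1}=a$, that is, $x_1=s$. Thus~\eqref{eq:times} holds, and consecutive jobs of $x_1,y_1,\ldots,x_q,y_q$ overlap. By feasibility they are adjacent in $G'$, and the list is a Hamiltonian path starting at $s$.

The construction takes polynomial time and all its numbers are $O(q^2)$, which gives NP-hardness in the strong sense.
\end{proof}

The converse never refers to the machines, so the theorem also holds when their number is unlimited. The proof also tolerates interruptions of the jobs.

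\begin{corollary}\label{cor:pmtn}
Theorem~\ref{thm:main} remains true when preemption is allowed.
\end{corollary}

\begin{proof}
Use the same instance. The schedule built from a path is still feasible. In the converse, \eqref{eq:bounds} still holds, because at most one job of each side is in process at any time. Equality means that $x_1=s$ and that $x_1,\ldots,x_i$ fill $[0,C_{x_i})$ for every $i$, and likewise for $Y$. Hence every job is processed during a single interval, the one given by~\eqref{eq:times}, and we obtain a Hamiltonian path as before.
\end{proof}

For two machines and unrestricted conflict graphs, one can also start from the ordinary Hamiltonian path problem, at the price of one counting step.

\begin{remark}\label{rem:general}
Let $m=2$, let $G'$ be any graph on $n$ vertices, and let $s$ be one of them. Define the instance by the same two rules, and let $K$ be the sum of the first $n$ terms of the sequence
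\[
a<b<a+b<2b<a+2b<3b<\cdots .
\]
A Hamiltonian path from $s$, dealt alternately to the two machines, gives a feasible schedule of value $K$ as above. Conversely, given a feasible schedule, let $x_1,x_2,\ldots$ be the successive jobs of the machine that processes $s$, and let $y_1,y_2,\ldots$ be those of the other machine. Then~\eqref{eq:bounds} holds, and its lower bounds are $n$ \emph{distinct} terms of the sequence. If $\sum C_j\leq K$, they must be the first $n$ terms and must all be attained. Hence $x_1=s$, the alternating list $x_1,y_1,x_2,\ldots$ contains every job, and its consecutive jobs overlap. It is therefore a Hamiltonian path from $s$.

Now let $G'$ be obtained from a graph $H$ by adding a vertex $s$ adjacent to all others. Such a path exists exactly when $H$ has a Hamiltonian path, which is NP-complete to decide~\cite[Problem~GT39]{GJ79}. This is the instance used in~\cite{TAB}, so~\eqref{eq:bounds} replaces the case analysis for that reduction too.
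\end{remark}

\section{Conclusion}\label{sec:conclusion}

We gave a short proof that minimizing the total completion time under conflicts is strongly NP-hard for any two fixed distinct positive processing times. The argument consists of adding up the inequalities~\eqref{eq:bounds} and reading a Hamiltonian path from the case of equality. It applies to every $m\geq 2$, with or without preemption, and to complements of bipartite graphs, which answers the question about this class raised in~\cite{TAB}.

The reduction says nothing about agreement graphs in which Hamiltonian paths are easy to find. Trees would be a natural class to examine next, since the two-machine makespan problem with arbitrary processing times is NP-hard for them~\cite{MB19}. Another direction is to determine how well the total completion time can be approximated with two processing times.

\end{document}
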